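\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eop}{\rule{2mm}{3mm}}
\newcommand{\im}{\mathrm{i}}

\begin{document}

\title{\textbf{URV Refinement and Separable Permutations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stewart's URV refinement moves a matrix back and forth between two triangular
shapes that differ by a cyclic permutation of the indices. We ask which
permutations can replace the cyclic one. In exact arithmetic, the whole
factorization converges for every nonsingular triangular matrix if and only if
the permutation is separable, that is, avoids the patterns 2413 and 3142. The
convergence is then geometric, with no gap assumption. For every other
permutation there is a matrix whose orthogonal factors approach a circle and
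travel around it forever. For a suitable permutation and a suitable matrix of
order five, with distinct singular values, the triangular factors do the same.
\end{abstract}

\textbf{1. Introduction.}

The refinement step of Stewart's subspace tracking algorithm \cite{Stew}
clears the last column of an upper triangular matrix above the diagonal by
rotations from the right. It then restores the triangular form by rotations
from the left. The intermediate matrix is also triangular, provided its indices
are read in the order $n,1,\ldots,n-1$. This suggests the following iteration.

Let $w=w_1w_2\cdots w_n$ be an ordering of $1,\ldots,n$, and write $i\prec j$
if $i$ comes before $j$ in $w$. Call a matrix \emph{$w$-triangular} if its
$(i,j)$ entry vanishes whenever $j\prec i$. Let $R^{(0)}$ be a real $n\times n$
upper triangular matrix with positive diagonal. The \emph{$w$-refinement} of
$R^{(0)}$ is given, for $k\ge1$, by
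\begin{align}
 R^{(2k-1)}&=R^{(2k-2)}[Q^{(2k-1)}]^T, && R^{(2k-1)}\ \text{$w$-triangular},\label{odd}\\
 R^{(2k)}&=Q^{(2k)}R^{(2k-1)}, && R^{(2k)}\ \text{upper triangular}.\label{even}
\end{align}
The $Q^{(l)}$ are orthogonal and all diagonals are kept positive, so each step
is unique. The accumulated factors
\[ G^{(2k-1)}=Q^{(2k-1)}\cdots Q^{(3)}Q^{(1)},\qquad
   G^{(2k)}=Q^{(2k)}\cdots Q^{(4)}Q^{(2)} \]
give the URV decomposition $R^{(0)}=[G^{(2k)}]^TR^{(2k)}G^{(2k-1)}$.
Step (\ref{odd}) clears the entries at the \emph{inversions} of $w$, the
positions $(i,j)$ with $i<j$ and $j\prec i$. Each half step costs one Givens
rotation per inversion.

Three kinds of ordering are familiar. The ordering $n\,1\cdots(n-1)$ gives the
URV refinement. The ordering $(m+1)\cdots n\,1\cdots m$ gives the block
iteration of Mathias and Stewart \cite{MaSt}, with triangular diagonal blocks.
The ordering $n\cdots2\,1$ gives the unshifted QR algorithm for singular
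values, which Chandrasekaran and Ipsen \cite{ChIp} analyzed and related to the
URV refinement. Entrywise rates for the unshifted QR algorithm have recently
been given by Zhao \cite{Zhao}. Below, $\sigma_1\ge\cdots\ge\sigma_n$ are the
singular values of $R^{(0)}$, and $\|\cdot\|$ and $\|\cdot\|_F$ are the 2-norm
and the Frobenius norm. We write $s_k\asymp t_k$ if $s_k/t_k$ stays between two
positive constants.

The following results on the URV refinement are our starting point.
\begin{theorem}[Mathias and Stewart \cite{MaSt}; Wu \cite{Wu}]\label{old}
Let $w=n\,1\cdots(n-1)$. Let $S^{(l)}$ be the leading block of $R^{(l)}$ of
order $n-1$, and let $e^{(l)}$ be the last diagonal entry of $R^{(l)}$.
\begin{enumerate}
\item If $e^{(0)}/\sigma_{\min}(S^{(0)})<1$, then $e^{(l)}\to\sigma_n$ and the
 singular values of $S^{(l)}$ tend to $\sigma_1,\ldots,\sigma_{n-1}$.
\item If a right singular vector for $\sigma_n$ has a nonzero last component,
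 then $e^{(l)}\to\sigma_n$. If also $\sigma_{n-1}>\sigma_n$, the last rows of
 $G^{(2k-1)}$ and $G^{(2k)}$ tend to singular vectors for $\sigma_n$.
\end{enumerate}
\end{theorem}

This theorem does not describe the individual entries of $S^{(l)}$ or the other
rows of $G^{(l)}$. We ask: \emph{for which orderings does the whole
decomposition converge, whatever the starting matrix?} We have not found this
question, or the iteration for general $w$, in the literature.

The three familiar cases reduce to subspace iteration, which settles their
convergence. That reduction is not available in general. For example, $w=3142$
alternates between the shapes
\[ \begin{bmatrix}\times&\times&\times&\times\\0&\times&\times&\times\\
   0&0&\times&\times\\0&0&0&\times\end{bmatrix}
   \quad\text{and}\quad
   \begin{bmatrix}\times&\times&0&\times\\0&\times&0&0\\
   \times&\times&\times&\times\\0&\times&0&\times\end{bmatrix}, \]
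and the second is not block triangular for any split into leading and trailing
indices. We shall see that this ordering and its inverse, 2413, are the only
obstructions.

The closest earlier work on general patterns that we know concerns flows. Chu
and Norris \cite{ChNo} constructed isospectral flows that drive prescribed
entries of a symmetric matrix to zero. Part 1 of Theorem \ref{main} is a
discrete counterpart of their result. Dinh, Kurdyka and Orro \cite{DKO} showed
that a gradient flow confined to a subset of directions can accumulate on a
closed curve, and this suggested looking for divergence here. Neither result is
used in the proofs.

\bigskip
\textbf{2. Convergence Analysis.}

An ordering \emph{contains} a pattern, such as 3142, if some subsequence of it
is in the same relative order as the pattern. It is \emph{separable} if it
contains neither 2413 nor 3142. We use one fact about these orderings, proved
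in \cite{BBL}: if $w$ is separable and $n\ge2$, there is an $m$ with
$1\le m<n$ such that the indices $1,\ldots,m$ either all precede or all follow
the other indices in $w$.

Call a sequence \emph{negligible} if its $l$th term is $O(\theta^l)$ for some
$\theta<1$. A sequence converges \emph{geometrically} if its error is
negligible. The constants may depend on $R^{(0)}$.

\begin{theorem}\label{main}
The $w$-refinement has the following properties.
\begin{enumerate}
\item For every $w$ and every $R^{(0)}$, the diagonal of $R^{(l)}$ converges,
 $\sum_l\|Q^{(l)}-I\|^2<\infty$, and the entries at the inversions tend to zero.
\item If $w$ is separable, then $R^{(l)}$, $G^{(2k-1)}$ and $G^{(2k)}$ converge
 geometrically for every $R^{(0)}$.
\item If $w$ is not separable, there is an $R^{(0)}$ for which the limit points
 of $G^{(2k-1)}$ form a circle, as do those of $G^{(2k)}$, while $R^{(2k)}$
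 converges with error $\asymp k^{-1/2}$.
\item If $w$ contains one of $31425$, $24135$, $14253$, $13524$, there is an
 $R^{(0)}$ with distinct singular values for which the limit points of
 $R^{(2k)}$ form a circle.
\end{enumerate}
\end{theorem}

Lemma \ref{givens} gives part 1. Lemmas \ref{power} and \ref{inexact} give
part 2, and Lemmas \ref{step} and \ref{orbit} construct the example behind
parts 3 and 4. To \emph{rotate} two rows or two columns $X_i,X_j$, $i<j$,
through $\alpha$ means to replace them by $X_i\cos\alpha+X_j\sin\alpha$ and
$X_j\cos\alpha-X_i\sin\alpha$.

\begin{lemma}\label{givens}
Each half step is a product of rotations, one for each inversion $(i,j)$,
through angles $|\alpha|<\pi/2$. Such a rotation divides $r_{ii}$ by
$\cos\alpha$, multiplies $r_{jj}$ by $\cos\alpha$, and leaves the rest of the
diagonal unchanged.
\end{lemma}
\textbf{Proof.} The natural order can be changed into $w$ by interchanges of
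neighbors, one for each inversion. Suppose that the current matrix is
triangular for an ordering in which $i$ immediately precedes $j$, where $i<j$.
Then $r_{ji}=0$. Rotating columns $i,j$ with $\tan\alpha=r_{ij}/r_{ii}$ makes
the matrix triangular for the ordering with $i$ and $j$ interchanged, and
changes the diagonal as stated. For step (\ref{even}), undo the interchanges in
reverse order, rotating rows $i,j$ with $\tan\alpha=r_{ji}/r_{ii}$. \eop

\medskip
The next lemma is of the classical Poincar\'e--Perron type. We include a proof
that allows repeated eigenvalues and any starting vector.

\begin{lemma}\label{power}
Let $M$ be symmetric positive definite. If $p_k$ are unit vectors and
$p_{k+1}-Mp_k/\|Mp_k\|$ is negligible, then $p_{k+1}-p_k$ is negligible.
\end{lemma}
\textbf{Proof.} Let $\mu>\nu$ be consecutive distinct eigenvalues of $M$. Let
$\phi_k\in[0,\pi/2]$ be the angle between $p_k$ and the sum of the eigenspaces
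for eigenvalues $\ge\mu$. Multiplication by $M$ replaces an angle $\phi$ by one
that is at most $f(\phi)=\arctan((\nu/\mu)\tan\phi)$, where $f(\pi/2)=\pi/2$.
The function $\phi-f(\phi)$ is positive on $(0,\pi/2)$ and has simple zeros at
both ends. Hence there are $\eta,\theta\in(0,1)$ and $C$ with
\begin{equation}\label{angle}
 \phi_{k+1}\le\phi_k-\eta\min(\phi_k,\pi/2-\phi_k)+C\theta^k .
\end{equation}
So the nonnegative sequence $\psi_k=\phi_k+C\theta^k/(1-\theta)$ decreases at
each step by at least $\eta\min(\phi_k,\pi/2-\phi_k)$. It follows that $\phi_k$
tends to $0$ or to $\pi/2$. In the first case, (\ref{angle}) eventually reads
$\phi_{k+1}\le(1-\eta)\phi_k+C\theta^k$, and $\phi_k$ is negligible. In the
second case $\psi_k\ge\pi/2$ for all $k$, and $\pi/2-\phi_k$ is negligible.

Thus, at every gap in the spectrum, the component of $p_k$ on one side of the
gap is negligible. So the components of $p_k$ in all eigenspaces but one are
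negligible, and therefore $Mp_k/\|Mp_k\|-p_k$ is negligible. \eop

\medskip
The diagonal blocks of a refinement need not follow an exact refinement of
their own. To argue by induction we must therefore allow errors. An
\emph{inexact $w$-refinement} consists of matrices $R_l$ and orthogonal
matrices $Q_l$ such that:
\begin{itemize}
\item $R_l$ has positive diagonal, and is upper triangular for even $l$ and
 $w$-triangular for odd $l$;
\item $R_l$ and $R_l^{-1}$ are bounded;
\item the errors $R_l-R_{l-1}Q_l^T$ ($l$ odd) and $R_l-Q_lR_{l-1}$ ($l$ even)
 are negligible.
\end{itemize}

\begin{lemma}\label{inexact}
If $w$ is separable, then $Q_l-I$ is negligible in every inexact
$w$-refinement.
\end{lemma}
\textbf{Proof.} We use induction on $n$. For $n=1$ we have $Q_l=\pm1$, and the
$R_l$ are positive and bounded away from zero, so $Q_l=1$ eventually. For
$n\ge2$, take $m$ from the fact quoted above and partition all matrices after
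row and column $m$. We first show that the off-diagonal blocks of $Q_l$ are
negligible. They have the same Frobenius norm, so it suffices to treat one.

Suppose that $1,\ldots,m$ come first in $w$. Then every $R_l$ is block upper
triangular. Up to negligible errors, $Q_l^T=R_{l-1}^{-1}R_l$ for odd $l$ and
$Q_l=R_lR_{l-1}^{-1}$ for even $l$. The claim follows.

Suppose instead that $1,\ldots,m$ come last. Then $R_l$ is block upper
triangular for even $l$ and block lower triangular for odd $l$. Put
$U_0=V_0=I$ and
\[ (U_l,V_l)=\begin{cases}(U_{l-1},\,V_{l-1}Q_l^T),& l\text{ odd},\\
   (U_{l-1}Q_l^T,\,V_{l-1}),& l\text{ even}.\end{cases} \]
The matrices $A_l=U_lR_lV_l^T$ have negligible differences. They therefore
converge geometrically to a matrix $A$, which is nonsingular because
$R_l^{-1}$ is bounded. Let $u_l$ and $v_l$ be the exterior products of the
first $m$ columns of $U_l$ and of $V_l$. These are unit vectors. Let $\delta_l>0$
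be the determinant of the leading block of $R_l$. From $A_lV_l=U_lR_l$ and
$A_l^TU_l=V_lR_l^T$ we obtain
\begin{equation}\label{wedge}
 (\wedge^mA_l)v_l=\delta_lu_l\quad(l\text{ even}),\qquad
 (\wedge^mA_l^T)u_l=\delta_lv_l\quad(l\text{ odd}).
\end{equation}
Since $u_{2k+1}=u_{2k}$ and $v_{2k+2}=v_{2k+1}$, the vector $v_{2k+2}$ is a
positive multiple of $\wedge^m(A_{2k+1}^TA_{2k})v_{2k}$. Lemma \ref{power},
with $M=\wedge^m(A^TA)$, shows that $v_l-v_{l-1}$ is negligible. By
(\ref{wedge}), so is $u_l-u_{l-1}$.

Let $C_l$ be the leading block of $Q_l$. Its determinant is
$\langle v_l,v_{l-1}\rangle$ for odd $l$ and $\langle u_l,u_{l-1}\rangle$ for
even $l$, so $1-\det C_l$ is negligible. The singular values of $C_l$ are at
most $1$, so each is at least $|\det C_l|$. An off-diagonal block of $Q_l$ thus
has squared Frobenius norm
\[ m-\|C_l\|_F^2\le m\,(1-(\det C_l)^2), \]
which proves the claim in this case too.

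In both cases the diagonal blocks of $Q_l$ differ negligibly from their
orthogonal polar factors. With these factors, the diagonal blocks of $R_l$ form
inexact refinements for the restrictions of $w$ to $\{1,\ldots,m\}$ and to
$\{m+1,\ldots,n\}$. The restrictions are separable, so the induction hypothesis
completes the proof. \eop

\medskip
We now turn to $w=3142$. Let $J$ be the $4\times4$ matrix with
$J_{14}=J_{23}=1$, $J_{32}=J_{41}=-1$ and zeros elsewhere. Let $\mathcal M$ be
the set of upper triangular matrices $R$ with positive diagonal such that
$R^TJR=J$ and $R+JRJ$ is singular. Solving $R^TJR=J$ gives
\begin{equation}\label{form}
 R=\begin{bmatrix}a&b&x&c\\0&d&y&(dx-by)/a\\0&0&1/d&-b/(ad)\\0&0&0&1/a
 \end{bmatrix},\qquad a,d>0.
\end{equation}
Identify $u\in\mathbb R^4$ with $(u_1+\im u_4,\,u_2+\im u_3)\in\mathbb C^2$, so
that $J$ is multiplication by $-\im$. The matrix $R+JRJ$ anticommutes with $J$
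and is therefore conjugate linear. It sends the first two coordinate vectors to
\[ (a-1/a+\im c,\ -r_{34}+\im r_{24})\quad\text{and}\quad
   (b+\im x,\ d-1/d+\im y). \]
Hence the matrix (\ref{form}) lies in $\mathcal M$ exactly when
\begin{equation}\label{constraint}
 \Big(a-\frac1a+\im c\Big)\Big(d-\frac1d+\im y\Big)
 =(b+\im x)\Big(\frac b{ad}+\im\,\frac{dx-by}a\Big).
\end{equation}
Let $Z(\alpha)$ be the matrix that, acting from the left, rotates rows $2,3$
through $\alpha$.

\begin{lemma}\label{step}
Let $w=3142$ and let $R^{(0)}\in\mathcal M$ be given by (\ref{form}). Then
$R^{(2)}\in\mathcal M$. Denote its parameters by primes, and suppose that
\begin{equation}\label{box}
 \tfrac14\le a\le\tfrac34,\quad |c|\le2,\quad |d-1|\le\tfrac12,\quad |y|\le1,
 \quad x=\xi b^3,\quad |\xi|\le1 .
\end{equation}
Put $\gamma=-c/[a((a-1/a)^2+c^2)]$. Then, uniformly as $b\to0^+$:
\begin{enumerate}
\item $d=1+O(b^2)$ and $y=\gamma b^2+O(b^4)$;
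\item $a'-a$, $c'-c$, $d'-d$ and $y'-y$ are $O(b^4)$;
\item $b'=b+(c/a)(\xi-\gamma)b^3+O(b^4)$, and
 $\xi'=x'/(b')^3=(\xi-\gamma)/a^2+O(b)$;
\item $Q^{(1)}$ and $Q^{(2)}$ both equal $Z(y)+O(b^3)$.
\end{enumerate}
\end{lemma}
\textbf{Proof.} The map $i\mapsto5-i$ reverses both the natural order and $w$.
Hence the automorphism $X\mapsto J^{-1}X^{-T}J$ preserves both groups of
triangular matrices with positive diagonal. It also preserves the orthogonal
group, and it fixes $R^{(0)}$. By uniqueness it fixes $Q^{(1)}$ and $Q^{(2)}$,
which means that they commute with $J$. Multiplication by such orthogonal
matrices preserves both conditions on $R$ and $J$, so $R^{(2)}\in\mathcal M$.

Under (\ref{box}), the right side of (\ref{constraint}) is $O(b^2)$ and the
first factor on the left is bounded away from zero. Thus $d-1$ and $y$ are
$O(b^2)$. The right side is then $b^2/a+O(b^4)$. Dividing by the first factor
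and taking imaginary parts gives statement 1.

Put
\[ t=(x-by)/a=(\xi-\gamma)b^3/a+O(b^5),\qquad g=-b/(ad)=O(b). \]
We follow Lemma \ref{givens} along $1234\to1324\to3142$ and back. All angles
and entries in this computation are given up to $O(b^4)$. First columns $2,3$
are rotated through $y$. Then columns $1,3$ and columns $2,4$ are rotated
through $t$. The two results are
\[ \begin{bmatrix}a&b&at&c\\0&d&0&t\\0&y&1/d&g\\0&0&0&1/a\end{bmatrix},\qquad
 R^{(1)}=\begin{bmatrix}a&b+ct&0&c\\0&d&0&0\\t&y&1/d&g\\0&t/a&0&1/a
 \end{bmatrix}. \]
Next rows $2,4$ and rows $1,3$ are rotated through $t/a$, which gives
\[ \begin{bmatrix}a&b+ct&t/a&c\\0&d&0&t/a^2\\0&y&1/d&g-ct/a\\0&0&0&1/a
 \end{bmatrix}. \]
Finally rows $2,3$ are rotated through $y$. This leaves the first row unchanged
and puts $d$ and $y$ in positions $(2,2)$ and $(2,3)$. In particular
$b'=b+ct+O(b^4)$ and $x'=t/a+O(b^4)$. Statements 2--4 follow. \eop

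\begin{lemma}\label{orbit}
For $w=3142$ and for $w=2413$ there is an $R^{(0)}$, with singular values
$\sigma,1,1,1/\sigma$ and $\sigma>1$, such that $R^{(2k)}$ converges with error
$\asymp k^{-1/2}$ and
\begin{equation}\label{slow}
 Q^{(l)}=Z(\alpha_l)+O(l^{-3/2}),\qquad \alpha_l\asymp1/l .
\end{equation}
For $w=2413$, $Z$ is to be read as a rotation in the plane of indices $1,4$.
\end{lemma}
\textbf{Proof.} Let $w=3142$. We use a shooting argument of Wa\.zewski type.
For small $\varepsilon>0$, let $\Omega$ be the set of matrices in $\mathcal M$
that satisfy (\ref{box}) and
\[ |a-\tfrac12|+|c+\tfrac32|\le\varepsilon,\qquad 0<b\le\varepsilon,\qquad
   \tfrac56\le\xi\le1 . \]
At $a=\frac12$, $c=-\frac32$ we have $\gamma=\frac23$, and Lemma \ref{step}
gives
\[ b'=b-(3\xi-2)b^3+O(b^4),\qquad \xi'=4\xi-\tfrac83+O(b). \]
Here $3\xi-2\in[\frac12,1]$, and the map $\xi\mapsto4\xi-\frac83$ sends
$\frac56$ to $\frac23$ and $1$ to $\frac43$. We can therefore fix $\varepsilon$
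so small that, throughout $\Omega$,
\begin{itemize}
\item[(a)] $b^3/4\le b-b'\le2b^3<b$ and $b^2/2\le y\le b^2$;
\item[(b)] $|a'-a|+|c'-c|\le b-b'$, $|d'-1|\le\frac12$ and $|y'|\le1$;
\item[(c)] $\xi'<\frac56$ if $\xi=\frac56$, and $\xi'>1$ if $\xi=1$.
\end{itemize}

For $a=\frac12$, $c=-\frac32$ and $b=x=0$, equation (\ref{constraint}) has the
solution $(d,y)=(1,0)$, and its derivative with respect to $(d,y)$ is
nonsingular there. Fix a small $b_0\in(0,\varepsilon]$. The implicit function
theorem gives a continuous family of starting matrices in $\Omega$ with these
values of $a$ and $c$, with $b=b_0$, and with parameter
$\xi_0\in I_0=[\frac56,1]$. We give the parameters of $R^{(2k)}$ the subscript
$k$.

We construct nested compact intervals $I_k$ such that
$R^{(0)},R^{(2)},\ldots,R^{(2k)}$ lie in $\Omega$ for $\xi_0\in I_k$, and
$\xi_k$ maps $I_k$ onto $[\frac56,1]$. Given $I_k$, the function $\xi_{k+1}$ is
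continuous on it, and by (c) takes values on both sides of $[\frac56,1]$. It
therefore maps some compact subinterval $I_{k+1}$ onto $[\frac56,1]$. The other
conditions for $R^{(2k+2)}\in\Omega$ follow from (a) and (b), because
\[ |a_{k+1}-\tfrac12|+|c_{k+1}+\tfrac32|\le b_0-b_{k+1}\le\varepsilon . \]

Choose $\xi_0\in\bigcap_kI_k$, so that every $R^{(2k)}$ lies in $\Omega$. By
(a), $b_{k+1}^{-2}-b_k^{-2}\asymp1$. Hence $b_k\asymp k^{-1/2}$ and
$y_k\asymp1/k$, and statement 4 of Lemma \ref{step} gives (\ref{slow}). By (b),
$a_k$ and $c_k$ converge with errors at most $b_k$. Thus $R^{(2k)}$ converges
with error $\asymp b_k$. The limit is the direct sum of the identity on indices
$2,3$ and a nonorthogonal matrix of determinant $1$ on indices $1,4$. This
gives the singular values.

For the other ordering, put $\tilde R^{(l)}=[R^{(l+1)}]^{-1}$ and
$\tilde Q^{(l)}=Q^{(l+1)}$. These satisfy (\ref{odd}) and (\ref{even}) with the
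two shapes interchanged. Rename the indices $3,1,4,2$ as $1,2,3,4$. The old
natural order becomes $2413$, so we obtain a 2413-refinement, and the old
indices $2,3$ become $4,1$. The error is still $\asymp k^{-1/2}$, because
$R^{(2k+1)}-R^{(2k)}=O(1/k)$. \eop

\medskip
\noindent\textbf{Proof of Theorem \ref{main}.}

\noindent Part 1. By Lemma \ref{givens}, no rotation decreases any of the
products $r_{11}\cdots r_{mm}$. These products are bounded, since the diagonal
entries lie in $[\sigma_n,\sigma_1]$. Hence they converge, and so does the
diagonal. A rotation at $(i,j)$ multiplies the $i$th product by
$1/\cos\alpha\ge\exp(\alpha^2/2)$, so the squares of all the angles have a
finite sum. This gives $\sum_l\|Q^{(l)}-I\|^2<\infty$ and
$R^{(l)}-R^{(l-1)}\to0$. The entries at the inversions vanish for odd $l$, so
they tend to zero.

\noindent Part 2. By Lemma \ref{inexact}, $Q^{(l)}-I$ is negligible. Each of
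the three sequences therefore has negligible differences.

\noindent Part 3. Consider first the matrices of Lemma \ref{orbit}. Put
$\beta_k=\alpha_2+\alpha_4+\cdots+\alpha_{2k}$ and $H_k=Z(-\beta_k)G^{(2k)}$.
By (\ref{slow}),
\[ \|H_k-H_{k-1}\|=\|Q^{(2k)}-Z(\alpha_{2k})\|=O(k^{-3/2}). \]
So $H_k$ tends to an orthogonal matrix $H$, and
\begin{equation}\label{circle}
 G^{(2k)}=Z(\beta_k)H+o(1).
\end{equation}
Since $\beta_k\to\infty$ with increments tending to zero, the limit points of
$G^{(2k)}$ are exactly the matrices $Z(\beta)H$, $\beta\in\mathbb R$. The same
argument applies to $G^{(2k-1)}$.

For a general nonseparable $w$, place the example on four indices that form
2413 or 3142, and complete it by a positive diagonal matrix on the other
indices. By uniqueness, the refinement acts on the four indices as before and
leaves the rest fixed.

\noindent Part 4. For the orderings 31425 and 24135, border the matrix of Lemma
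\ref{orbit} by a column $z$. By uniqueness, the even iterates are
\[ B^{(2k)}=\begin{bmatrix}R^{(2k)}&G^{(2k)}z\\0&1\end{bmatrix},
   \qquad G^{(0)}=I. \]
Choose $z$ so that $Hz$ is not orthogonal to the plane of rotation, and $z$ is
not orthogonal to any of the three eigenspaces of $R^{(0)}[R^{(0)}]^T$. This
excludes only finitely many proper subspaces. By (\ref{circle}), the limit
points of $B^{(2k)}$ form a circle. Moreover,
\[ B^{(0)}[B^{(0)}]^T=\begin{bmatrix}R^{(0)}[R^{(0)}]^T&0\\0&0\end{bmatrix}
 +\begin{bmatrix}z\\1\end{bmatrix}\begin{bmatrix}z\\1\end{bmatrix}^T . \]
One copy of the eigenvalue $1$ survives this rank one update. The other four
eigenvalues strictly interlace $0<\sigma^{-2}<1<\sigma^2$, so all five are
distinct. For 14253 and 13524, border by a first row $(1,z^T)$ instead, and
argue with $G^{(2k-1)}$ and $[B^{(0)}]^TB^{(0)}$. Larger orderings are handled
as in part 3, choosing the added diagonal entries to keep the singular values
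distinct. \eop

\begin{corollary}
The orthogonal factors of the $w$-refinement converge for every $R^{(0)}$ if
and only if $w$ is separable. The matrices $R^{(l)}$ converge geometrically for
every $R^{(0)}$ if and only if $w$ is separable.
\end{corollary}

\noindent\textbf{Note.} The three familiar kinds of ordering are separable. In
particular, in the URV refinement all entries of $S^{(l)}$ and all rows of the
orthogonal factors converge, without the hypotheses of Theorem \ref{old}. Those
hypotheses serve to identify the limit of $e^{(l)}$ as $\sigma_n$. Such
orderings are rare. Cutting $w$ into groups of five letters shows that part 4
applies to all but a fraction $(29/30)^{\lfloor n/5\rfloor}$, at most, of the
$n!$ orderings.

\medskip
For a general ordering, one would still like a test that guarantees convergence
of a given run. The ratio in Theorem \ref{old} has an extension that provides
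one. Assume that $w$ has at least one inversion. Let $\mathcal E$ be the space
of matrices supported on the inversions, and let $\Pi$ be the projection onto
$\mathcal E$ that sets all other entries to zero. Let $T$ have positive diagonal
and be triangular for both orderings. By part 1, every limit point of
$R^{(2k)}$ is such a matrix. Define
\[ \rho(T)=\max\{\|\Pi(T^{-1}ET)\|_F:\ E\in\mathcal E,\ \|E\|_F=1\}. \]

\begin{theorem}\label{local}
Let $\rho(T)<\theta<1$. If some $R^{(2k)}$ is sufficiently close to $T$, then
$R^{(l)}$ and both orthogonal factors converge, with error $O(\theta^l)$ after
$l$ half steps. In particular, this holds if $T$ is a limit point of $R^{(2k)}$.
\end{theorem}
\textbf{Proof.} Define operators on $\mathcal E$ by $\mathcal LE=\Pi(TE)$ and
$\mathcal RE=\Pi(ET)$. The upper triangular matrices annihilated by $\Pi$ are
those that are triangular for both orderings. They form an algebra that
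contains $T$ and $T^{-1}$. Hence $\mathcal L$ and $\mathcal R$ are invertible
and commute, and $\mathcal C=\mathcal L^{-1}\mathcal R$ is the map
$E\mapsto\Pi(T^{-1}ET)$. The adjoints in the Frobenius inner product are
$\mathcal L^*E=\Pi(T^TE)$ and $\mathcal R^*E=\Pi(ET^T)$.

The steps (\ref{odd}) and (\ref{even}) depend smoothly on the matrix. We compute
them to first order at $R^{(0)}=T+E$, where $E\in\mathcal E$. Put
$X=\mathcal L^{-1}E$. To first order, $I-X+X^T$ is orthogonal and
\[ (T+E)(I-X+X^T)=T+(E-TX)+TX^T . \]
Each of the three terms is $w$-triangular, so this is $R^{(1)}$. Its strictly
lower triangular part is $(\mathcal R^*X)^T$. Next put
$Y=(\mathcal L^*)^{-1}\mathcal R^*X$. To first order,
\[ (I+Y-Y^T)R^{(1)}=R^{(1)}+YT-Y^TT . \]
Here $YT$ is upper triangular, while $Y^TT$ is $w$-triangular with strictly
lower part $(\mathcal L^*Y)^T=(\mathcal R^*X)^T$. So this is $R^{(2)}$, and to
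first order
\[ \mathcal L^{-1}\Pi R^{(2)}=\mathcal L^{-1}\mathcal RY=\mathcal C\mathcal C^*X . \]

Put $N(R)=\|\mathcal L^{-1}\Pi R\|_F$. If $\Pi R^{(0)}=0$, then
$Q^{(1)}=Q^{(2)}=I$. Together with smoothness and
$\|\mathcal C\mathcal C^*\|=\rho(T)^2$, this shows that in some ball about $T$,
\[ N(R^{(2)})\le\theta^2N(R^{(0)}),\qquad
   \|Q^{(1)}-I\|+\|Q^{(2)}-I\|\le C\,N(R^{(0)}). \]
While an orbit stays in the ball, its total displacement is at most a constant
times its initial value of $N$. An orbit that comes close enough to $T$
therefore never leaves the ball, and then $Q^{(l)}-I=O(\theta^l)$. \eop

\medskip
\noindent\textbf{Remark.} For the URV refinement, $T=\mathrm{diag}(S,e)$ and
$\mathcal C$ acts on the last column by $h\mapsto eS^{-1}h$. Thus
$\rho(T)=e/\sigma_{\min}(S)$, the ratio of Mathias and Stewart. At the limit of
the 3142 example, $\mathcal C$ fixes the matrix unit in position $(2,3)$. This
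neutral direction is the one in which the orthogonal factors keep turning.

\bigskip
\textbf{3. Conclusions}

For every ordering, the refinement drives the chosen entries to zero and its
diagonal converges. The whole decomposition converges for every starting matrix
exactly when the ordering is separable. Otherwise the rotations in one plane
can have angles of order $1/l$, whose squares are summable but whose total is
infinite.

The divergent orbits constructed here are unstable, since each double step
multiplies an error in $\xi$ by about four. We do not know whether, for every
ordering, the decomposition converges for almost every starting matrix. We have
also not determined all orderings for which $R^{(l)}$ alone always converges,
at whatever rate. Parts 2 and 4 of Theorem \ref{main} leave that question open
for the nonseparable orderings that avoid the four listed patterns, the
smallest being 2413 and 3142.

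\begin{thebibliography}{9}
\bibitem{BBL} P. Bose, J. F. Buss and A. Lubiw, Pattern matching for
permutations, \emph{Inform. Process. Lett.}, 65:277--283 (1998).
\bibitem{ChIp} S. Chandrasekaran and I. C. F. Ipsen, Analysis of a QR algorithm
for computing singular values, \emph{SIAM J. Matrix Anal. Appl.}, 16:520--535
(1995).
\bibitem{ChNo} M. T. Chu and L. K. Norris, Isospectral flows and abstract
matrix factorizations, \emph{SIAM J. Numer. Anal.}, 25:1383--1391 (1988).
\bibitem{DKO} S. T. Dinh, K. Kurdyka and P. Orro, Gradient horizontal de
fonctions polynomiales, \emph{Ann. Inst. Fourier}, 59:1999--2042 (2009).
\bibitem{MaSt} R. Mathias and G. W. Stewart, A block QR algorithm and the
singular value decomposition, \emph{Linear Algebra Appl.}, 182:91--100 (1993).
\bibitem{Stew} G. W. Stewart, An updating algorithm for subspace tracking,
\emph{IEEE Trans. Signal Processing}, 40:1535--1541 (1992).
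\bibitem{Wu} L. Wu, A convergence analysis on URV refinement, arXiv:1803.09352
(2018; manuscript dated 1997).
\bibitem{Zhao} M. Zhao, Element-wise convergence behavior of subspace
iteration, arXiv:2609.21540 (2026).
\end{thebibliography}

\end{document}
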